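# The Sample Complexity of the Trade-Off Selected by Regularized Multi-Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-gradient method applied to a sample-average approximation (SAA) returns one of many Pareto optimal points. We ask how many samples bring this point close to the one that the same method selects on the population problem. For smooth strongly convex objectives and a constant stepsize with contraction factor $q$, the minimax error for classical multi-gradient descent has exact order $(\ln N)^{-\log_2(1/q)}$, already for two objectives in two variables. Replacing a single observation can move the output by the same amount. A Tikhonov parameter $\rho_0\gamma^k$ on the multiplier produces a phase transition at $\gamma=q^2$. Below the threshold, we determine the minimax error up to constants, and it decays more slowly than every power of $N$. Above it, the decay is polynomial, and of order $N^{-1/2}$ when the Hessians are Hölder continuous. In that case the schedule $\rho_0\exp(-k^{3/4})$ attains $N^{-1/2}$ without knowledge of $q$. The bounds do not depend on the dimension, and the analysis covers the adaptive stepsize of Li, Wang, and Chen.

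## 1 Introduction

A problem with conflicting objectives usually has a continuum of Pareto optimal points. Multi-gradient methods choose among them without asking the user for weights. When the objectives are estimated from data, this choice should reflect the underlying distribution rather than the particular sample.

Let $m,n\ge2$. We study the population problem and its SAA,
$$
\min_{\mathbf z\in\mathbb R^n}F(\mathbf z):=\mathbb E[f(\mathbf z,\boldsymbol\xi)],
\qquad
\min_{\mathbf z\in\mathbb R^n}F^N(\mathbf z):=\frac1N\sum_{j=1}^Nf(\mathbf z,\xi_j),
$$
where $f=(f_1,\dots,f_m)^\top$ and the $\xi_j$ are independent copies of $\boldsymbol\xi$. Fix a starting point $\mathbf z_0$ and constants $0<\mu<L$, $M>0$, $\nu\in[0,1]$, and $L_\nu>0$.

**Assumption 1.** The vector $f(\mathbf z,\boldsymbol\xi)$ is integrable for each $\mathbf z$. Almost surely, $f(\cdot,\boldsymbol\xi)$ belongs to the class $\mathcal F_\nu$ of mappings whose components $\phi$ satisfy the following conditions.

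1. $\phi$ is $\mu$-strongly convex and $\nabla\phi$ is $L$-Lipschitz.
2. $\|\nabla\phi(\mathbf z_0)\|\le M$.
3. If $\nu>0$, then $\phi$ is twice differentiable and $\|\nabla^2\phi(\mathbf z)-\nabla^2\phi(\mathbf z')\|\le L_\nu\|\mathbf z-\mathbf z'\|^\nu$.

Both $F$ and $F^N$ then belong to $\mathcal F_\nu$.

The multi-gradient descent algorithm (MGDA) [11, 6, 4] steps against the shortest convex combination of the gradients. It converges linearly for strongly convex objectives [7]. Li, Wang, and Chen [10] add a Tikhonov term with a summable parameter $\rho_k$ to the multiplier subproblem, and adapt the stepsize without function values. They bound the population Pareto-stationarity residual of their SAA output. Their experiments also show that the choice of $\rho_k$ can change the final trade-off substantially.

The residual vanishes on the whole Pareto set, so it cannot tell which trade-off was selected. SAA consistency results [8] and generalization bounds [12] likewise do not follow the selection made by the algorithm. Write $T(F)$ for the limit of the method on $F$. Our subject is the error
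$$
\|T(F^N)-T(F)\|.
$$
For a fixed weighted sum, the corresponding error is $O(N^{-1/2})$, and one observation has influence $O(1/N)$ by the standard stability argument [2].

The closest earlier results concern a single step. Attouch, Garrigos, and Goudou [1] observe that the multi-gradient field is neither monotone nor Lipschitz. Svaiter [13] proves that it is Hölder continuous with optimal exponent $1/2$. The same exponent governs its dependence on the gradient matrix [3, 9], and Lipschitz continuity holds under nondegeneracy [9]. Tikhonov regularization makes the multiplier Lipschitz with a constant of order $1/\rho$ [5]. For a whole run, Chen, Fernando, Ying, and Chen [3] bound the stability of a different method, whose multiplier moves by gradient steps. To our knowledge, it was not known whether the square-root loss can recur throughout a run, or which vanishing schedules prevent this.

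We answer both questions. For a constant stepsize $1/\sigma_0\le1/L$, put $q=1-\mu/\sigma_0$ and $\vartheta=\log_2(1/q)$. The worst-case errors are as follows.

| Schedule | Class | Error of SAA and of the best estimator |
|---|---|---|
| $\rho_k\equiv0$ (MGDA) | $\nu=0$ | $\Theta\big((\ln N)^{-\vartheta}\big)$ |
| $\rho_0\gamma^k$, $0<\gamma<q^2$ | $\nu=0$ | $\Theta\big((\ln N)^{-\vartheta/2}\,q^{\sqrt{2\ln N/\ln(q^2/\gamma)}}\big)$ |
| $\rho_0\gamma^k$, $q^2\le\gamma<1$ | $\nu=0$ | $O(N^{-\alpha})$ for some $\alpha>0$ |
| $\rho_0\gamma^k$, $q^2<\gamma<1$, or $\rho_0e^{-k^{3/4}}$ | $\nu>0$ | $\Theta(N^{-1/2})$ |

Our contributions have three parts.

- **MGDA needs exponentially many samples.** Locating its trade-off to accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/\vartheta}))$ samples. For $\sigma_0=L=100\mu$, the exponent $1/\vartheta$ is about $69$. Logarithmic lower bounds persist for Lipschitz Hessians, and for $O(\ln\ln N)$ quadratic objectives in the plane.
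- **Geometric schedules have an exact threshold.** On $\mathcal F_0$, polynomially many samples suffice if and only if $\gamma\ge q^2$.
- **A slow summable schedule restores the parametric rate.** This holds for $\nu>0$ and every $\rho_0>0$, with no nondegeneracy condition on the gradients. A nonsummable schedule, by contrast, always selects the minimizer of the equally weighted sum.

Section 2 fixes notation and studies a scalar recursion. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 bounds the sensitivity of the limit from both sides. Section 6 derives the statistical results, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The unit simplex is $\Delta_m$, and its center is $\bar\lambda$. Set
$$
G=[\nabla F_1,\dots,\nabla F_m],\qquad F_\lambda=\sum_i\lambda_iF_i,\qquad \Phi=F_{\bar\lambda}.
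$$
Positive constants $c,C$, including those in $O(\cdot)$, may change from line to line. They depend only on $m,\mu,L,M,\nu,L_\nu$ and the parameters of the algorithm. In particular, they do not depend on $n$, $N$, or the objectives.

### 2.2 Error measures

Define
$$
R_N^{\rm SAA}:=\sup\mathbb E\|T(F^N)-T(F)\|,
\qquad
R_N^*:=\inf_{\hat{\mathbf z}}\sup\mathbb E\|\hat{\mathbf z}-T(F)\|.
$$
The suprema run over all problems satisfying Assumption 1. The infimum runs over all estimators that observe the entire functions $f(\cdot,\xi_1),\dots,f(\cdot,\xi_N)$. Thus $R_N^*\le R_N^{\rm SAA}$.

Let $\beta_N$ be the supremum of $\|T(F^N)-T(\tilde F^N)\|$ over two averages of $N$ members of $\mathcal F_\nu$ that differ in one member.

### 2.3 A scalar recursion

The same recursion will govern the upper and lower bounds. For $U\ge1$, let
$$
h_\infty(U):=\log_2U,\qquad h_\Lambda(U):=2\sqrt{U/\Lambda}+\tfrac12\log_2U\quad(0<\Lambda<\infty).
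$$
When $\Lambda=\infty$, we read $k\Lambda$ as $\infty$ for every $k\ge0$.

**Lemma 2.1.** Fix $\Lambda\in(0,\infty]$, $B\ge1$, $b\ge0$, and an integer $k_0\ge0$. Let $u_{k_0}=U\ge1$, and let $K\le\infty$ be the first $k\ge k_0$ with $u_k<b$.

1. If $u_{k+1}\ge u_k-\frac12\min\{u_k,k\Lambda\}-B$ for $k_0\le k<K$, then $K\ge h_\Lambda(U)-C$.
2. If $u_{k+1}\le u_k-\frac12\min\{u_k,k\Lambda\}+B$ for $k_0\le k<K$, and $b\ge2B+1$, then $K\le h_\Lambda(U)+C$.

Here $C$ depends only on $\Lambda,B,b,k_0$.

*Proof.* If $\Lambda=\infty$, the hypotheses give $u_{k_0+i}\ge2^{-i}U-2B$ and $u_{k_0+i}\le2^{-i}U+2B$, respectively, up to index $K$. Both claims follow. Otherwise put $J=2\sqrt{U/\Lambda}$, so that $h_\Lambda(U)=J+\log_2J+O(1)$.

For part 1, we may assume that $U$ is large. For $k\le K$ we have $u_k\ge\Lambda(J^2-k^2)/4-Bk$. This is at least $J>b$ when $k\le j:=\lfloor J-4(B+1)/\Lambda\rfloor$. Hence $K>j$. From then on, $u_{j+i}\ge2^{-i}J-2B$ up to index $K$, so $K-j\ge\log_2(J/(b+2B))$.

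For part 2, let $j$ be the first index with $u_j\le j\Lambda$. Before $\min\{j,K\}$ we have $u_{k+1}\le u_k-k\Lambda/2+B$. Summation gives $\min\{j,K\}\le J+C$. If $j<K$, induction shows that $u_k\le k\Lambda$ and $u_{k+1}\le u_k/2+B\le u_k$ for $j\le k<K$. Thus $u_{j+i}\le2^{-i}j\Lambda+2B$, and $K\le j+\log_2(1+j\Lambda)+1$. ∎

## 3 The Algorithm

### 3.1 Regularized multi-gradient step

For $H\in\mathbb R^{n\times m}$ and $\rho\ge0$, let
$$
\lambda\in\arg\min_{\lambda'\in\Delta_m}\big\{\|H\lambda'\|^2+\rho\|\lambda'\|^2\big\},\qquad g=H\lambda. \tag{1}
$$
The vector $g$ is unique even if $\rho=0$. The optimality condition is
$$
\langle H^\top g+\rho\lambda,\lambda'-\lambda\rangle\ge0\qquad\forall\lambda'\in\Delta_m. \tag{2}
$$

**Lemma 3.1.** Let $(\lambda,g)$ and $(\tilde\lambda,\tilde g)$ solve (1) for $H$ and $\tilde H$, with the same $\rho$. Put $v=(\tilde H-H)\lambda$ and $d=\|\tilde H-H\|$. Then
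$$
\|\tilde g-g\|^2\le\langle\tilde g-g,v\rangle+\min\Big\{\sqrt2\,\|g\|d,\ \frac{\|g\|^2d^2}{4\rho}\Big\},
$$
where the second entry is omitted if $\rho=0$.

*Proof.* Put $w=\tilde\lambda-\lambda$. Adding the two instances of (2) gives
$$
\langle\tilde g-g,\tilde Hw\rangle\le-\langle g,(\tilde H-H)w\rangle-\rho\|w\|^2\le\|g\|d\|w\|-\rho\|w\|^2.
$$
We have $\tilde Hw=\tilde g-g-v$. Now either use $\|w\|\le\sqrt2$ or maximize the right-hand side over $\|w\|$. ∎

For the lower bounds, fix $s_1=1$, $s_2=-1$, and $s_i=0$ for $i\ge3$.

**Lemma 3.2.** Suppose that $H$ has columns $\mathbf b+s_i\mathbf n$ with $\langle\mathbf b,\mathbf n\rangle>0$. Then $g=\mathbf b-\theta\mathbf n$, where $0\le\theta\le\min\{1,\langle\mathbf b,\mathbf n\rangle/\|\mathbf n\|^2\}$. Moreover,
$$
\theta\ge\frac1m\qquad\text{or}\qquad\theta=\frac{\langle\mathbf b,\mathbf n\rangle}{\|\mathbf n\|^2+\rho/2}.
$$

*Proof.* We have $\theta=\lambda_2-\lambda_1$. If $\rho=0$, then $\theta$ equals the stated minimum.

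Let $\rho>0$ and $\Gamma=\langle g,\mathbf n\rangle=\langle\mathbf b,\mathbf n\rangle-\theta\|\mathbf n\|^2$. By (2), $\lambda_i=\max\{0,t-s_i\Gamma/\rho\}$ for some $t$. If $\Gamma\le0$, then $\theta\le0$, which forces $\Gamma>0$. Hence $\Gamma>0$, which gives the bounds on $\theta$ and makes $\lambda_2$ the largest weight. If $\lambda_1=0$, then $\theta=\lambda_2\ge1/m$. Otherwise $\theta=2\Gamma/\rho$, which is the second alternative. ∎

### 3.2 Algorithm description

**Algorithm 1.** Choose $\sigma_0\ge L$, $\omega\in\{0,1\}$, and a nonnegative schedule $\{\rho_k\}$. For $k=0,1,\dots$:

1. Compute $(\lambda_k,g_k)$ from (1) with $H=G(\mathbf z_k)$ and $\rho=\rho_k$.
2. Set $\mathbf p_k=-g_k/\sigma_k$ and $\mathbf z_{k+1}=\mathbf z_k+\mathbf p_k$.
3. Set $\sigma_{k+1}=\sigma_k(1+\omega\|\mathbf p_k\|^2)$.

With $\omega=1$, positive summable $\rho_k$, and input $F^N$, this is the unconstrained SAA-RMGDA of [10]. With $\omega=0$, the stepsize is constant. Put
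$$
\bar\sigma=\sigma_0+\frac{\omega M^2}{\mu},\qquad q_-=1-\frac\mu{\sigma_0},\qquad q_+=1-\frac\mu{\bar\sigma}.
$$
Then $0<q_-\le q_+<1$, and $q_-=q_+$ when $\omega=0$.

A schedule is *geometric* if $\rho_k=\rho_0\gamma^k$ with $\rho_0>0$ and $0<\gamma<1$. We include $\rho_k\equiv0$ as the case $\gamma=0$. A schedule is *slow* if it is geometric with $\gamma>q_+^2$, or if $\rho_k=\rho_0\exp(-k^{3/4})$ with $\rho_0>0$.

## 4 Convergence Analysis

Throughout this section, $F\in\mathcal F_0$.

**Lemma 4.1.** For every schedule, $\sigma_k\le\bar\sigma$, $\|\mathbf z_k-\mathbf z_0\|\le2M/\mu$, and $\|G(\mathbf z_k)\|\le C$. Moreover,
$$
F_i(\mathbf z_{k+1})\le F_i(\mathbf z_k)+\frac{\rho_k}{4\sigma_0}\qquad(i=1,\dots,m). \tag{3}
$$
If $\sum_k\rho_k=\infty$, then $\mathbf z_k\to\arg\min\Phi$.

*Proof.* Taking $\lambda'=\bar\lambda$ in (2) gives $\langle\nabla\Phi(\mathbf z_k),g_k\rangle\ge\|g_k\|^2+\rho_k\|\lambda_k-\bar\lambda\|^2$. Since $\sigma_k\ge L$,
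$$
\Phi(\mathbf z_k)-\Phi(\mathbf z_{k+1})\ge\frac{\|g_k\|^2}{2\sigma_k}+\frac{\rho_k}{\sigma_k}\|\lambda_k-\bar\lambda\|^2. \tag{4}
$$
The total decrease of $\Phi$ is at most $M^2/(2\mu)$, and $\sigma_{k+1}-\sigma_k=\omega\|g_k\|^2/\sigma_k$. Hence $\sigma_k\le\bar\sigma$. Strong convexity and $\Phi(\mathbf z_k)\le\Phi(\mathbf z_0)$ bound the iterates, and therefore the gradients.

Taking the $i$th vertex in (2) gives $\langle\nabla F_i(\mathbf z_k),g_k\rangle\ge\|g_k\|^2-\rho_k/4$, which implies (3).

Finally, (4) shows that $g_k\to0$. If $\sum_k\rho_k=\infty$, it also shows that $\lambda_k\to\bar\lambda$ along a subsequence. There $\nabla\Phi(\mathbf z_k)\to0$. The monotone sequence $\Phi(\mathbf z_k)$ therefore tends to $\min\Phi$. ∎

Thus a nonsummable schedule reduces the selection to an equally weighted sum. A schedule with a small sum nearly preserves descent in every objective.

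**Lemma 4.2.** For every $k$,
$$
\|g_{k+1}\|^2+\rho_{k+1}\big(\|\lambda_{k+1}\|^2+\|\lambda_{k+1}-\lambda_k\|^2\big)\le q_+^2\|g_k\|^2+\rho_{k+1}\|\lambda_k\|^2.
$$

*Proof.* The map $\mathbf z\mapsto\mathbf z-\nabla F_{\lambda_k}(\mathbf z)/\sigma_k$ has Lipschitz constant at most $1-\mu/\sigma_k\le q_+$. Applying it to $\mathbf z_k$ and $\mathbf z_{k+1}$ gives $\|G(\mathbf z_{k+1})\lambda_k\|\le q_+\|g_k\|$. In subproblem (1) at step $k+1$, the value at $\lambda_k$ exceeds the minimum by at least $\rho_{k+1}\|\lambda_{k+1}-\lambda_k\|^2$. ∎

**Theorem 4.3.** For geometric or slow schedules, $\sum_k\|\mathbf p_k\|\le C$, and $T(F):=\lim_k\mathbf z_k$ is Pareto optimal. When $\rho_k>0$, put $e_k=\|g_k\|/\sqrt{\rho_k}$.

1. If $\gamma<q_+^2$, then $\|g_k\|+\|\mathbf z_k-T(F)\|\le Cq_+^k$.
2. If $\gamma\ge q_+^2$ or the schedule is slow, then $e_k\le C$.
3. If the schedule is slow, then $\sum_k\big(e_k+\|\lambda_{k+1}-\lambda_k\|\big)\le C$.

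*Proof.* Lemma 4.2 gives $\|g_{k+1}\|^2\le q_+^2\|g_k\|^2+\rho_{k+1}$, which proves part 1. For $\psi_k=e_k^2+\|\lambda_k\|^2$, it gives
$$
\psi_k-\psi_{k+1}\ge\Big(1-q_+^2\frac{\rho_k}{\rho_{k+1}}\Big)e_k^2+\|\lambda_{k+1}-\lambda_k\|^2. \tag{5}
$$
In part 2, the coefficient of $e_k^2$ is nonnegative from a fixed index on. The earlier terms are bounded by Lemma 4.1, so $e_k\le C$.

In all cases the path has length at most $C$. Every accumulation point $\lambda_\infty$ of $\{\lambda_k\}$ satisfies $G(T(F))\lambda_\infty=0$. Hence $T(F)$ is the unique minimizer of $F_{\lambda_\infty}$, and is Pareto optimal.

For part 3, the coefficient in (5) is at least a constant $a>0$ from a fixed index on. We consider only such indices. Then $e_k\to0$, and $S_k:=\psi_k-\|\lambda_\infty\|^2$ decreases to zero. Comparing $\lambda_k$ with $\lambda_\infty$ in (1), we obtain
$$
\sqrt{S_k}\le\frac{\|G(\mathbf z_k)\lambda_\infty\|}{\sqrt{\rho_k}}\le\frac{L\|\mathbf z_k-T(F)\|}{\sqrt{\rho_k}}\le\sum_{j\ge0}\sqrt{\frac{\rho_{k+j}}{\rho_k}}\,e_{k+j}.
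$$
Split the sum at $J=\lceil k^{1/3}\rceil$. The Cauchy–Schwarz inequality and (5) give
$$
\sqrt{S_k}\le\Big(\frac{J(S_k-S_{k+J})}a\Big)^{1/2}+\Big(\frac{S_k}a\sum_{j\ge J}\frac{\rho_{k+j}}{\rho_k}\Big)^{1/2}.
$$
The last sum tends to zero: it is $O(\gamma^J)$ for a geometric schedule, and $O(k^{1/4}\exp(-ck^{1/12}))$ for the other slow schedule. Hence $S_{k+J}\le(1-a/(4J))S_k$ for $k\ge C$.

At least $ck^{2/3}$ such blocks fit between $k$ and $2k$, so $S_{2k}\le C\exp(-ck^{1/3})$. Thus $\sum_k\sqrt{S_k}\le C$. Part 3 follows because $ae_k^2+\|\lambda_{k+1}-\lambda_k\|^2\le S_k$. ∎

## 5 Sensitivity of the Selected Trade-Off

### 5.1 Upper bounds

Run Algorithm 1 on $F,\tilde F\in\mathcal F_\nu$, and mark the second run with tildes. Put $E=\tilde G-G$. We measure the perturbation only along the first run:
$$
\mathcal E(F,\tilde F):=\|E(\mathbf z_0)\|_F+\sum_{k\ge0}\|E(\mathbf z_{k+1})-E(\mathbf z_k)\|_F.
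$$
Fix a positive $\varepsilon\ge\mathcal E(F,\tilde F)$ and set
$$
\delta_k=\|\tilde{\mathbf z}_k-\mathbf z_k\|+|\tilde\sigma_k-\sigma_k|+\varepsilon.
$$
Then $\delta_0=\varepsilon$ and $\|\tilde G(\tilde{\mathbf z}_k)-G(\mathbf z_k)\|\le C\delta_k$. By Lemma 4.1, steps 2 and 3 of the algorithm are Lipschitz in $(\mathbf z_k,\sigma_k,g_k)$ on the relevant range. Lemma 3.1 therefore yields
$$
\delta_{k+1}+\|\tilde g_k-g_k\|\le C\Big(\delta_k+\min\Big\{\sqrt{\|g_k\|\delta_k},\ \frac{\|g_k\|\delta_k}{\sqrt{\rho_k}}\Big\}\Big). \tag{6}
$$

**Theorem 5.1.** Let the schedule be geometric and $\varepsilon\le1/e$.

1. If $\gamma<q_+^2$ and $\Lambda=\ln(q_+^2/\gamma)\in(0,\infty]$, then $\|T(\tilde F)-T(F)\|\le Cq_+^{h_\Lambda(\ln(1/\varepsilon))}$.
2. If $\gamma\ge q_+^2$, then $\|T(\tilde F)-T(F)\|\le C\varepsilon^{2\alpha}$ for a constant $\alpha\in(0,1/2]$.

*Proof.* For part 1, put $t_k=\delta_k/q_+^k$. While $t_k\le1$, (6) and Theorem 4.3 give
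$$
t_{k+1}\le C\min\{\sqrt{t_k},\,t_ke^{k\Lambda/2}\}.
$$
Apply Lemma 2.1(1) to $u_k=-\ln t_k$ with $b=0$. It provides an index $k\ge h_\Lambda(\ln(1/\varepsilon))-C$ with $\delta_k\le q_+^k$. At that index, both runs are within $Cq_+^k$ of their limits.

For part 2, $e_k\le C$ and (6) give $\delta_k\le C_1^k\varepsilon$ with $C_1\ge2$. Both runs are within $C\gamma^{k/2}$ of their limits. Take $k=\lfloor\ln(1/\varepsilon)/(2\ln C_1)\rfloor$. ∎

To obtain a Lipschitz bound, we must remove the factor $C_1^k$. We do so by comparing gradients in an inverse-Hessian norm.

**Theorem 5.2.** If $\nu>0$ and the schedule is slow, then
$$
\sup_k\|\tilde{\mathbf z}_k-\mathbf z_k\|\le C\,\mathcal E(F,\tilde F).
$$

*Proof.* Define
$$
v_k=\big(\tilde G(\tilde{\mathbf z}_k)-G(\mathbf z_k)\big)\lambda_k,\qquad A_k=\nabla^2\tilde F_{\lambda_k}(\tilde{\mathbf z}_k),
$$
$$
V_k=\|v_k\|_{A_k^{-1}}^2+|\tilde\sigma_k-\sigma_k|^2+\varepsilon^2.
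$$
Fix $k$ and write $\phi=\tilde F_{\lambda_k}$. Then $v_k=\nabla\phi(\tilde{\mathbf z}_k)-\nabla\phi(\mathbf z_k)+E(\mathbf z_k)\lambda_k$. Strong convexity and smoothness give $c\delta_k^2\le V_k\le C\delta_k^2$. Since $e_k\le C$, (6) gives
$$
\delta_{k+1}+\|\tilde g_k-g_k\|+\|\tilde{\mathbf p}_k-\mathbf p_k\|\le C\delta_k.
$$
Set
$$
\eta_k=(\|\mathbf p_k\|+\|\tilde{\mathbf p}_k\|)^\nu+e_k+\|\lambda_{k+1}-\lambda_k\|+\frac{\|E(\mathbf z_{k+1})-E(\mathbf z_k)\|_F}{\varepsilon}.
$$
Both step lengths are $O(\sqrt{\rho_k})$, so Theorem 4.3 gives $\sum_k\eta_k\le C$.

Hölder continuity of $\nabla^2\phi$ implies
$$
\begin{aligned}
\nabla\phi(\tilde{\mathbf z}_k+\tilde{\mathbf p}_k)-\nabla\phi(\tilde{\mathbf z}_k+\mathbf p_k)&=A_k(\tilde{\mathbf p}_k-\mathbf p_k)+O(\eta_k\delta_k),\\
\nabla\phi(\tilde{\mathbf z}_k+\mathbf p_k)-\nabla\phi(\mathbf z_k+\mathbf p_k)&=\nabla\phi(\tilde{\mathbf z}_k)-\nabla\phi(\mathbf z_k)+O(\eta_k\delta_k).
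\end{aligned}
$$
Also $\tilde{\mathbf p}_k-\mathbf p_k=-(\tilde g_k-g_k)/\tilde\sigma_k+O(\eta_k\delta_k)$. Replacing $E(\mathbf z_k)$ by $E(\mathbf z_{k+1})$, and then $\lambda_k$ by $\lambda_{k+1}$, costs $O(\eta_k\delta_k)$ each. Therefore
$$
v_{k+1}=v_k-\frac1{\tilde\sigma_k}A_k(\tilde g_k-g_k)+O(\eta_k\delta_k).
$$
Since $\|A_k\|\le\tilde\sigma_k$, Lemma 3.1 gives
$$
\begin{aligned}
\Big\|v_k-\frac{A_k(\tilde g_k-g_k)}{\tilde\sigma_k}\Big\|_{A_k^{-1}}^2-\|v_k\|_{A_k^{-1}}^2
&\le\frac2{\tilde\sigma_k}\Big(\|\tilde g_k-g_k\|^2-\langle\tilde g_k-g_k,v_k\rangle\Big)\\
&\le Ce_k^2\delta_k^2.
\end{aligned}
$$
Finally, $\|A_{k+1}^{-1}-A_k^{-1}\|\le C\eta_k$, and
$$
|\tilde\sigma_{k+1}-\sigma_{k+1}|\le|\tilde\sigma_k-\sigma_k|+C(\|g_k\|+\|\tilde g_k\|)\delta_k.
$$
Together these estimates give $V_{k+1}\le(1+C\eta_k)V_k$. Thus $V_k\le CV_0\le C\varepsilon^2$. Let $\varepsilon$ decrease to $\mathcal E(F,\tilde F)$. ∎

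### 5.2 Worst-case instances

The square-root sensitivity of one step arises when two gradients nearly coincide [1, 13]. We place such a configuration at every iterate of a long stretch of the run, with its size matched to the error accumulated so far. A last configuration preserves the resulting displacement.

**Theorem 5.3.** Let $Q=q_-^{1+\nu}$, $0\le\gamma<Q^2$, and $\Lambda=\ln(Q^2/\gamma)$. For every sufficiently small $\varepsilon>0$, there is a family $\{F^\xi:|\xi|\le1\}\subset\mathcal F_\nu$, affine in $\xi$, such that
$$
\|T(F^\varepsilon)-T(F^{-\varepsilon})\|\ge c\,Q^{h_\Lambda(\ln(1/\varepsilon))}.
$$

*Proof.* We may take $\mathbf z_0=0$ and $n=2$, with coordinates $(x,y)$. Each further coordinate $z$ receives the term $\mu z^2/2$. Write $q=q_-$ and $\ell=(\mu+L)/2$.

**Step 1: the objectives.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\chi_+(t)=\chi(\min\{t,0\})$. For indices $k\in\{0\}\cup\{k_0,\dots,K\}$ and parameters chosen below, define
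$$
W_k=\big(a_k-\kappa_k(x-x_k)\big)\,y\,\chi\Big(\frac{x-x_k}{w_k}\Big)\chi\Big(\frac y{w_k}\Big)\quad(k<K),
$$
$$
W_K=a_K\,y\,\chi_+\Big(\frac{x-x_K}{w_K}\Big)\chi\Big(\frac y{w_K}\Big).
$$
If $0\le a_k\le\kappa_kw_k$, rescaling shows that $\nabla^2W_k$ is bounded by $C_0\kappa_k$ and has Lipschitz constant at most $C_0\kappa_k/w_k$. Here $C_0\ge1$ depends only on $\chi$. Define $\varphi$ by
$$
\varphi(0)=0,\qquad\varphi'(0)=-\frac M2,\qquad\varphi''(x)=\mu+C_0\sum_k\kappa_k\chi\Big(\frac{x-x_k}{2w_k}\Big),
$$
and set
$$
F_i^\xi(x,y)=\varphi(x)+\frac\ell2y^2-\xi W_0(x,y)+s_i\sum_{k=k_0}^KW_k(x,y).
$$

Suppose that the intervals $I_k=[x_k-2w_k,x_k+2w_k]$ are disjoint and in increasing order, and that $C_0\kappa_k\le(L-\mu)/2$. Then every Hessian has eigenvalues in $[\mu,L]$. Indeed, where $|x-x_k|\le w_k$, it is within $C_0\kappa_k$ of $\operatorname{diag}(\mu+C_0\kappa_k,\ell)$. Elsewhere it is diagonal with entries in $[\mu,L]$.

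The added Hessian terms for different $k$ have disjoint supports. Their sum therefore has $\nu$-Hölder constant at most $C\max_k\kappa_kw_k^{-\nu}$.

**Step 2: the parameters.** Put $\tau=M/(40\bar\sigma)$ and $b_0=qM/(32C_0)$. Choose a constant $\kappa>0$ so small that
$$
C_0\kappa\le\frac{L-\mu}2,\qquad\kappa\tau\le b_0.
$$
If $\nu>0$, require also $\kappa\tau/(1-q^\nu)\le b_0$ and $C\kappa\tau^{-\nu}\le L_\nu$, with $C$ from Step 1. Set $\kappa_k=\kappa q^{\nu k}$, $w_0=\tau$, and $a_0=\kappa\tau$. The gradients at the origin are $(-M/2,-\xi a_0)$, of norm at most $M$.

Let $r_k=\rho_k/Q^{2k}$. For a small constant $t_*>0$ fixed in Step 3, choose $k_0\ge1$ with $\sum_{k\ge k_0}\sqrt{r_k}\le\sqrt{t_*}$. For $0<k<k_0$ there is no term $W_k$, and we put $w_k=0$.

The remaining terms are added one at a time along the run on $F^\varepsilon$. When the iterate $\mathbf z_k=(x_k,y_k)$ with $k\ge k_0$ has been computed, set
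$$
t_k=\frac{y_k}{Q^k},\quad\zeta_k=\sqrt{t_k+r_k},\quad a_k=Q^k\zeta_k,\quad
w_k=\begin{cases}a_k/\kappa,&\nu=0,\\ \tau q^k,&\nu>0.\end{cases}
$$
Let $K$ be the first $k\ge k_0$ with $t_k>t_*$. As long as the intervals are ordered and disjoint, a new term leaves the earlier steps unchanged. Each partial construction then lies in $\mathcal F_\nu$, so $\sigma_k\le\bar\sigma$.

**Step 3: amplification.** Put $D_k=-\varphi'(x_k)$. We prove by induction, for $k\le K$, that the intervals up to $I_k$ are ordered and disjoint, that $y_k>0$ if $k\ge1$, and that
$$
D_k\ge\frac M4q^k,\qquad\sum_{j=k_0}^k\zeta_j\le\zeta_*:=\min\Big\{1,\kappa\tau,\frac1{2\kappa},\frac1{2m\ell},b_0\Big\}. \tag{7}
$$
For $k\ge k_0$ we have $y_k\le a_k\zeta_k$ and $\rho_k\le a_k^2$. The bound on $\zeta_k$ in (7) thus implies
$$
a_k\le\kappa_kw_k,\qquad w_k\le\tau q^k,\qquad y_k\le w_k/2,\qquad\kappa_ky_k\le a_k. \tag{8}
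$$

For $k<k_0$, all gradients at $\mathbf z_k$ coincide. We have $y_1=\varepsilon a_0/\sigma_0$, and then $y_{k+1}=(1-\ell/\sigma_k)y_k$. Hence $c\varepsilon\le t_{k_0}\le C\varepsilon$. In particular, $t_{k_0}\le t_*$ for small $\varepsilon$.

For $k_0\le k<K$, the gradients at $\mathbf z_k$ are
$$
(-D_k,\ell y_k)+s_i(-\kappa_ky_k,a_k).
$$
Lemma 3.2 and (8) give a number $\theta_k\le1$ with
$$
x_{k+1}=x_k+\frac{D_k-\theta_k\kappa_ky_k}{\sigma_k},\qquad y_{k+1}=\Big(1-\frac\ell{\sigma_k}\Big)y_k+\frac{\theta_ka_k}{\sigma_k},
$$
$$
\theta_k\ge\min\Big\{\frac1m,\frac{D_k\kappa_ky_k}{3a_k^2}\Big\}\ge\min\Big\{\frac1m,\frac{M\kappa}{12}\Big\}\frac{t_k}{\zeta_k^2}.
$$
Consequently, with constants $A,A'>0$ that do not depend on $t_*$,
$$
\frac{At_k}{\sqrt{t_k+r_k}}\le t_{k+1}\le A'\zeta_k. \tag{9}
$$
Here $\zeta_k\le\sqrt{2t_*}$. For small $t_*$, it follows that $t_{k+1}\ge4t_k$ and
$$
\sum_{j=k_0}^{k+1}\zeta_j\le2\sqrt{t_{k+1}}+\sqrt{t_*}\le2\sqrt{A'}(2t_*)^{1/4}+\sqrt{t_*}\le\zeta_*.
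$$
The initial bound $\zeta_{k_0}\le\sqrt{2t_*}\le\zeta_*$ also holds. This proves the second part of (7).

For every $k<K$, (7) and (8) give
$$
4\tau q^k<\frac{Mq^k}{8\bar\sigma}\le x_{k+1}-x_k\le\frac{D_k}{\sigma_0}.
$$
Thus $I_{k+1}$ lies strictly to the right of $I_k$. Integrating $\varphi''$ gives
$$
D_{k+1}\ge qD_k-2C_0(\kappa_kw_k+\kappa_{k+1}w_{k+1}).
$$
The sum $\sum_{j\le k+1}\kappa_jw_jq^{-j}$ is at most $\kappa\tau/(1-q^\nu)$ if $\nu>0$, and at most $\kappa\tau+\zeta_*$ if $\nu=0$. In both cases it is at most $2b_0$. Hence
$$
D_{k+1}q^{-k-1}\ge\frac M2-\frac{4C_0}q\,2b_0=\frac M4,
$$
which completes the induction.

By (9), the sequence $u_k=-\ln t_k$ satisfies the recursion in Lemma 2.1(2), with $B$ independent of $t_*$. Fix $t_*$ so that also $-\ln t_*\ge2B+1$. Since $u_{k_0}=\ln(1/\varepsilon)+O(1)$, we conclude that
$$
K\le h_\Lambda(\ln(1/\varepsilon))+C,\qquad y_K>t_*Q^K. \tag{10}
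$$

**Step 4: the limit.** We claim that $x_k\ge x_K$, $D_k\ge0$, and $0<y_k\le y_K$ for all $k\ge K$. At such a point the gradients are $(-D_k,\ell y_k)+s_i(0,a_K)$. The first two properties persist because $\varphi''\le L\le\sigma_k$.

Since $\ell y_k/a_K\le\ell\zeta_K<1/m$, the second alternative of Lemma 3.2 applies. It gives
$$
y_{k+1}=y_k\Big(1-\frac\ell{\sigma_k}\cdot\frac{\rho_k}{2a_K^2+\rho_k}\Big),
$$
which proves the claim. If $\gamma=0$, then $y_k$ is constant. Otherwise $\rho_k\le\gamma^{k-K}a_K^2$, so $\lim_ky_k\ge y_K\prod_{j\ge0}(1-\gamma^j/2)$. In both cases, $\lim_ky_k\ge cQ^K$.

Every $W_k$ is odd in $y$. The reflection $y\mapsto-y$ therefore turns $F^\varepsilon$ into $F^{-\varepsilon}$ with the first two objectives exchanged. The two limits are mirror images, and (10) proves the theorem. ∎

### 5.3 Quadratic objectives

If the number of objectives may grow very slowly, quadratics can replace the localized terms above.

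**Proposition 5.4.** Let $\rho_k\equiv0$, $\omega=0$, and $n=2$. For every sufficiently small $\varepsilon$, there are a vector $P$ of $m\le2\log_2\ln(1/\varepsilon)+4$ quadratic functions and $v\in\mathbb R^2$ with the following properties. The translates $F^\xi=P(\cdot+\xi v)$ lie in $\mathcal F_\nu$ for $|\xi|\le1$, and
$$
\|T(F^\varepsilon)-T(F^{-\varepsilon})\|\ge c\,(\ln(1/\varepsilon))^{-C}.
$$
Here $c,C$ depend only on $\mu,L,M,\sigma_0$.

*Proof.* Let $\ell=(\mu+L)/2$, $\kappa=(L-\mu)/4$, and $\pi(x)=\ell x-x^2$. Fix a small $x_0>0$ and then a small $t>0$. Translate so that $\mathbf z_0=(x_0,0)$, and put $v=(0,x_0)$ and $y_0=\varepsilon x_0$. While $y_k\le tx_k^3$, define
$$
a_k=\sqrt{\kappa\pi(x_k)y_k/2},\qquad g_k=(\pi(x_k)-\kappa y_k,\ \ell y_k-a_k),
$$
$$
(x_{k+1},y_{k+1})=(x_k,y_k)-g_k/\sigma_0.
$$
Let $K$ be the first index with $y_K>tx_K^3$, and put $a_K=\ell y_K$.

For $k<K$ we have $\kappa y_k\le\pi(x_k)/2$, and hence
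$$
1-\frac\ell{\sigma_0}\le\frac{x_{k+1}}{x_k}\le1-\frac\ell{4\sigma_0}.
$$
Thus $|x_j-x_k|\ge c\max\{x_j,x_k\}$ for $j\ne k$, and $a_k+y_k\le C\sqrt t\,x_k^2$ for $k\le K$.

Moreover, $y_{k+1}/x_{k+1}\ge A\sqrt{y_k/x_k}$ for a constant $A\in(0,1]$ independent of $t$. Hence $y_k/x_k\ge A^2\varepsilon^{2^{-k}}$. For $tx_0^2<A^2/e$, this forces $K\le\lceil\log_2\ln(1/\varepsilon)\rceil$.

Let $\pi_j(x)=\pi(x)+(x-x_j)^2$, the tangent line of $\pi$ at $x_j$. Put $\kappa_j=\kappa$ for $j<K$ and $\kappa_K=0$. The objectives are
$$
P_{j,\pm}(x,y)=\int_0^x\pi_j(r)\,dr+\frac\ell2y^2\pm\big(a_j+\kappa_j(x-x_j)\big)y,\qquad0\le j\le K.
$$
Their Hessians are within $\kappa+2x_0$ of $\ell I$, and their gradients at $\mathbf z_0+\xi v$ are $O(x_0)$. So $F^\xi\in\mathcal F_\nu$ for small $x_0$.

We check that the recursion is MGDA on $P$. For $k<K$, $g_k=\nabla P_{k,-}(x_k,y_k)$. By (2), it suffices to show that $\langle\nabla P_{j,\pm}(x_k,y_k)-g_k,g_k\rangle\ge0$. For the objective $(k,+)$, this quantity is at least $\kappa\pi(x_k)y_k-2a_k^2=0$. For $j\ne k$, it is at least
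$$
c\,x_k(x_k-x_j)^2-C\sqrt t\,x_k^2|x_k-x_j|,
$$
which is nonnegative for small $t$.

For $x\le x_K$ and $j<K$, we have $\pi_j(x)-\pi_K(x)\ge(x_j-x_K)^2\ge\kappa y_K$. From step $K$ on, the shortest combination is therefore $\nabla P_{K,-}=(\pi_K(x_k),0)$, whose first entry stays positive. The second coordinate remains equal to
$$
y_K>tx_0^3(1-\ell/\sigma_0)^{3K}.
$$
By reflection, the limits for $F^{\pm\varepsilon}$ are at distance $2(y_K-\varepsilon x_0)$. The bound on $K$ finishes the proof. ∎

## 6 Finite-Sample Accuracy of SAA

For $0<q<1$ and $0\le\gamma<q^2$, define
$$
\Psi_q(N):=\begin{cases}(\ln N)^{-\log_2(1/q)},&\gamma=0,\\[1mm](\ln N)^{-\frac12\log_2(1/q)}\;q^{\sqrt{2\ln N/\ln(q^2/\gamma)}},&\gamma>0.\end{cases}
$$
With $\Lambda=\ln(q^2/\gamma)$, this is a constant multiple of $q^{h_\Lambda(\frac12\ln N)}$.

**Theorem 6.1.** The following bounds hold for all sufficiently large $N$.

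1. If $0\le\gamma<q_+^2$, then
$$R_N^{\rm SAA}\le C\Psi_{q_+}(N),\qquad\beta_N\le C\Psi_{q_+}(N^2).$$
2. If $0\le\gamma<Q^2$, where $Q=q_-^{1+\nu}$, then
$$R_N^*\ge c\Psi_Q(N),\qquad\beta_N\ge c\Psi_Q(N^2).$$
3. If $q_+^2\le\gamma<1$, then $R_N^{\rm SAA}\le CN^{-\alpha}$ for a constant $\alpha>0$.
4. If $\nu>0$ and the schedule is slow, then
$$cN^{-1/2}\le R_N^*\le R_N^{\rm SAA}\le CN^{-1/2},\qquad\beta_N\le C/N.$$

For $\omega=0$ and $\nu=0$, parts 1 and 2 match up to constant factors.

*Proof.* We begin with the upper bounds. The population iterates are deterministic. Each column of each matrix in $\mathcal E(F,F^N)$ is therefore an average of $N$ independent centered vectors. Their second moments are at most $M^2$ for the first matrix, and at most $L^2\|\mathbf p_k\|^2$ for the $k$th difference. By Theorem 4.3,
$$
\mathbb E\,\mathcal E(F,F^N)\le\sqrt{\frac mN}\Big(M+L\sum_k\|\mathbf p_k\|\Big)\le\frac C{\sqrt N}. \tag{11}
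$$
Similarly, two averages that differ in one member satisfy $\mathcal E(F^N,\tilde F^N)\le C/N$. Theorems 5.1 and 5.2 now give the upper bounds on $\beta_N$. With (11) and Jensen's inequality, they also give the bounds on $R_N^{\rm SAA}$ in parts 3 and 4. Values $\mathcal E>1/e$ cause no difficulty, because any two limits are within $4M/\mu$ of each other.

For part 1, put $U=\frac12\ln N$ and $\varepsilon=\max\{\mathcal E(F,F^N),N^{-1/2}\}$. Since $h_\Lambda'(u)\to0$ as $u\to\infty$,
$$
q_+^{h_\Lambda(u)}\le Cq_+^{h_\Lambda(U)}e^{U-u}\qquad(1\le u\le U).
$$
Take $u=\max\{1,\ln(1/\varepsilon)\}$. Theorem 5.1 and boundedness of the limits give
$$
\|T(F^N)-T(F)\|\le C\Psi_{q_+}(N)\sqrt N\,\varepsilon.
$$
Taking expectations and using (11) proves part 1.

For the lower bounds, we use Le Cam's two-point method [14]. Let $\varepsilon=1/(4\sqrt N)$, and let $\mathbb P_\pm$ be the laws on $\{-1,1\}$ with means $\pm\varepsilon$. Their Kullback–Leibler divergence is at most $4\varepsilon^2$. By Pinsker's inequality, their $N$-fold products have total variation distance at most $1/2$.

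Take $f(\cdot,\xi)=F^\xi$ from Theorem 5.3. The population objectives are $F^{\pm\varepsilon}$, so every estimator satisfies
$$
\max_\pm\mathbb E_\pm\|\hat{\mathbf z}-T(F^{\pm\varepsilon})\|\ge\tfrac14\|T(F^\varepsilon)-T(F^{-\varepsilon})\|\ge c\Psi_Q(N).
$$
For $\beta_N$, apply Theorem 5.3 with $\varepsilon=1/N$ to the samples $(\pm1,0,\dots,0)$.

Finally, for the lower bound in part 4, let every $f_i$ equal $\frac\mu2\|\mathbf z-\mathbf z_0\|^2-M\xi\langle v,\mathbf z\rangle$ for a unit vector $v$. The two limits are $2M\varepsilon/\mu$ apart, and the same argument applies. ∎

**Remark 6.2.** In Proposition 5.4 the gradients are affine in $\xi$, so the two-point argument applies there as well. The minimax error for MGDA is thus at least $c(\ln N)^{-C}$ for $O(\ln\ln N)$ randomly translated quadratics in the plane. Random translation is also the form of noise in the synthetic tests of [10].

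**Remark 6.3.** For a constant stepsize, the value $\gamma=0.99$ used in several experiments of [10] exceeds $q^2$ only when $\sigma_0/\mu$ is below roughly $200$. The schedule $\rho_0\exp(-k^{3/4})$ is slow for every value of this ratio. By (3), it allows each objective to increase by only $O(\rho_0/\sigma_0)$ in total. The constant in Theorem 6.1(4) does depend on $\rho_0$.

## 7 Conclusion

Strong convexity makes multi-gradient descent converge linearly, but does not make its selected trade-off stable under sampling. Without regularization, the square-root sensitivity of a step can recur throughout the run, and exponentially many samples are necessary and sufficient. With a geometric Tikhonov schedule, polynomially many samples suffice exactly when the schedule decays no faster than $q^{2k}$.

The matching bounds below the threshold concern constant stepsizes and the class $\mathcal F_0$. For the adaptive stepsize, the exponents $\ln(1/q_\pm)$ differ by a factor that tends to one as $\sigma_0\to\infty$. For a fixed $\nu>0$, the threshold is located only between $q_-^{2+2\nu}$ and $q_+^2$. As usual in minimax bounds, the hard instances depend on $N$.

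All results carry over to the projected method of [10] when the feasible set contains the ball of radius $2M/\mu$ about $\mathbf z_0$, since the steps then coincide. Active constraints, summable polynomial schedules, and initial values $\sigma_0<L$ remain open.
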